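# Auxiliary Learning and its Minimax Limits

Claude

*Autonomous unpublished manuscript*

*Abstract:* In auxiliary learning, $K$ auxiliary regressions on $p$ shared covariates are used to improve one primary regression. Yan et al. (2025) showed that an oracle combination of the least squares estimators multiplies the risk by a factor $h\le1$. They also showed that the oracle can be tracked when $K/p\to0$ and the coefficient matrix has rank $d$ with strong signals. We ask how much of this gain can be guaranteed without any signal strength condition. We assume Gaussian noise, in-sample prediction loss, $K/p\to\gamma$ and $d/p\to\kappa<1$, and prove a closed-form lower bound for all estimators. Suppose the sample size dominates $p$, and either $\kappa=0$ or $\gamma\le1$. Then the bound is attained by an estimator that knows neither $d$, $h$ nor the noise covariance, so it is the exact limiting minimax risk. For $\kappa=0$ and $0<h<1$, this risk equals that of the oracle if and only if $\gamma\le1$. For $\gamma>1$ it is an explicit algebraic function, which is about $h\sqrt\gamma$ for small $h$ and tends to the least squares risk as $\gamma\to\infty$. When both $\kappa>0$ and $\gamma>1$, we prove only the lower bound.

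## 1. INTRODUCTION

Many studies record a large number of responses on the same subjects, although only one response is of real interest. Yan et al. (2025) gave a statistical account of how the other responses can help. In their model, a primary task and $K$ auxiliary tasks share $N$ observations of $p$ covariates, and the coefficient matrix $B$ has rank $d$. Their ORACLE estimator is the best unbiased linear combination of the ordinary least squares (OLS) estimators. It requires the null space of $B$. They proved that a plug-in version, the FEASIBLE estimator, is within $O_p\{\sqrt{(K+d)/N}+p/N\}$ of it. Their conditions include that the nonzero singular values of $B$ stay away from zero and that $K/p\to0$. These two conditions exclude the situation in which auxiliary tasks are numerous and individually weak.

Related work falls into two streams. The first concerns the whole matrix or its column space. Donoho and Gavish (2014) studied minimax denoising in Frobenius norm. Miolane (2017) and Luneau et al. (2020) computed Bayes risks for rank-one matrices. Cai et al. (2026) found minimax rates, up to constants, for a subspace shared by many tasks. These losses do not isolate a primary task.

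The second stream gives upper bounds for a single task. Liu et al. (2026) analyzed one column of a reduced-rank estimator under a signal-to-noise condition, with $K\ll p$. The closest result is the oracle inequality of Matsuda (2024) for the Efron–Morris estimator, which builds on Matsuda and Strawderman (2022). Scale risks so that OLS has risk 1 and the ORACLE has risk $h$. For Gaussian noise with known covariance and $p>K+2$, that inequality gives risk at most $h+2(K+2)/p$. It needs no signal condition, but it matches the ORACLE only when $K/p\to0$.

In this work, we determine the best possible guarantee. Suppose $K/p\to\gamma$ and $d/p\to0$. For Gaussian noise and prediction loss, the minimax risk over all $B$ of rank at most $d$ with ORACLE risk at most $h\in(0,1)$ converges to

$$
\mathcal M(h,\gamma)=\frac{2hg}{2(1-h)+hg+\sqrt{h^2g^2+4h(1-h)(g-1)}},\qquad g=\max(1,\sqrt\gamma).\tag{1.1}
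$$

This equals $h$ for $\gamma\le1$ and exceeds $h$ for $\gamma>1$. Thus the signal condition can be dropped and $K/p\to0$ can be relaxed to $K\le p$, but no estimator can go further. For $\gamma\le1$ we also treat ranks proportional to $p$. If $d/p\to\kappa<1$, the limit is then $\kappa+(1-\kappa)h$.

The proofs have two main new ingredients. One is an exact solution of the game between a shrinkage rule and the strength of the auxiliary signal (Lemma 3). The other is a sharp bound, valid at any rank and without an eigengap, on the signal that lies in the trailing singular directions of a noisy square matrix (Lemma 4). The deterministic bound of Luo et al. (2021) gives the order of this quantity, but we need its exact constant.

Section 2 states the results, Section 3 gives two examples, and Section 4 discusses what remains open. The proofs are in the appendices.

## 2. THE MINIMAX THEORY

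### 2.1 The Model Setup

For $1\le i\le N$ and $0\le k\le K$, we observe

$$
Y_i^{(k)}=X_i^\top\beta^{(k)}+\varepsilon_i^{(k)},\qquad X_i\in\mathbb R^p .
$$

Task $0$ is the primary task. Write $B=(\beta^{(0)},\dots,\beta^{(K)})$ and $\widehat\Sigma_{xx}=N^{-1}\sum_iX_iX_i^\top$. The noise vector $\varepsilon_i\in\mathbb R^{K+1}$ has covariance $\Sigma_\varepsilon$, with first diagonal entry $\sigma_0^2$. Let $\widehat B$ collect the OLS estimators. Let $\widehat\Sigma_\varepsilon$ be the residual covariance with divisor $N$, and $\widehat\sigma_0^2$ its first diagonal entry. Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

We evaluate an estimator $\widetilde\beta$ by its prediction risk relative to OLS,

$$
R(\widetilde\beta,B)=\frac{N}{p\sigma_0^2}\,\mathbb E\big\|\widehat\Sigma_{xx}^{1/2}(\widetilde\beta-\beta^{(0)})\big\|^2 .
$$

For an orthonormal design, this is a rescaled mean squared error. The ORACLE estimator is $\widehat Bw^*$, where $w^*$ minimizes $\mathcal P(w)=w^\top\Sigma_\varepsilon w$ subject to $Bw=\beta^{(0)}$. Its risk is $\mathcal P(w^*)/\sigma_0^2$. For $0<h<1$, define

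$$
\mathbb B(d,h)=\{B:\operatorname{rank}(B)\le d,\ \mathcal P(w^*)\le h\sigma_0^2\},\qquad
\mathcal R(d,h)=\inf_{\widetilde\beta}\sup_{B\in\mathbb B(d,h)}R(\widetilde\beta,B).
$$

The infimum is over all estimators, including those that use $d$, $h$ and $\Sigma_\varepsilon$. The class places no restriction on the size of the singular values of $B$.

### 2.2 A Spectral Estimator

We do not estimate $w^*$. Instead, the auxiliary tasks decide how much the primary OLS estimator is shrunk in each direction.

**Step 1.** Let $\widehat T$ be upper triangular with positive diagonal and $\widehat T^\top\widehat\Sigma_\varepsilon\widehat T=I$. Write

$$
(\widetilde z,\widetilde Z)=\sqrt N\,\widehat\Sigma_{xx}^{1/2}\widehat B\,\widehat T,
$$

where $\widetilde z$ is the first column. If $K<p$, append $p-K$ independent standard normal columns to $\widetilde Z$. Put $\widetilde S=\widetilde Z\widetilde Z^\top/p$.

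**Step 2.** Let $\Phi$ be the set of continuous, compactly supported functions from $[0,\infty)$ to $[0,1]$. Fix smooth functions $\varphi_0=0,\varphi_1,\varphi_2,\ldots\in\Phi$ such that each member of $\Phi$ is a uniform limit of $\varphi_j$'s supported in a common compact set. Let $\hat\jmath$ minimize the criterion of Mallows (1973),

$$
\|\varphi_j(\widetilde S)\widetilde z\|^2-2\operatorname{tr}\varphi_j(\widetilde S),\qquad 0\le j\le J.\tag{2.1}
$$

Here $J\to\infty$ slowly, at a rate depending only on $N$, $p$ and the chosen functions (see Appendix B.2). The SPECTRAL estimator is

$$
\widehat\beta_{\rm sp}=\widehat\sigma_0N^{-1/2}\,\widehat\Sigma_{xx}^{-1/2}\{\widetilde z-\varphi_{\hat\jmath}(\widetilde S)\widetilde z\}.
$$

It uses none of $d$, $h$ and $\Sigma_\varepsilon$. Averaging over the appended columns removes the randomization without increasing the risk.

### 2.3 Lower and Upper Bounds

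We use the following conditions.

- **(A1) (Gaussian Noise)** The covariates are fixed and $\widehat\Sigma_{xx}$ is invertible. The $\varepsilon_i$ are independent $\mathcal N(0,\Sigma_\varepsilon)$ vectors, and $\Sigma_\varepsilon$ is positive definite.
- **(A2) (Dimensions)** We have $1\le d\le\min(K,p)$, $p\to\infty$, $K/p\to\gamma\in[0,\infty)$ and $d/p\to\kappa\in[0,1)$.
- **(A3) (Sample Size)** We have $p/N\to0$.

Condition (A3) is needed only for estimating $\Sigma_\varepsilon$. With $\mathcal M$ as in (1.1), define

$$
\mathcal L(h,\gamma,\kappa)=\kappa+(1-\kappa)\,\mathcal M\Big(h,\frac{\gamma-\kappa}{1-\kappa}\Big).
$$

**Theorem 1.** *Assume (A1) and (A2), and fix $h\in(0,1)$. Then $\liminf\mathcal R(d,h)\ge\mathcal L(h,\gamma,\kappa)$.*

**Theorem 2.** *Assume (A1) and (A2), fix $h\in(0,1)$, and suppose that $\kappa=0$ or $\gamma\le1$. Then $\mathcal R(d,h)\to\mathcal L(h,\gamma,\kappa)$. If (A3) also holds, then*

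$$
\sup_{B\in\mathbb B(d,h)}R(\widehat\beta_{\rm sp},B)\to\mathcal L(h,\gamma,\kappa).
$$

**Corollary 1.** *Assume (A1) and fix $h\in(0,1)$. Under (A2), $\mathcal R(d,h)\to h$ if and only if $\kappa=0$ and $\gamma\le1$. If instead $p\to\infty$ and $K/p\to\infty$, then $\mathcal R(d,h)\to1$ for every $d\ge1$.*

Thus, when $K\gg p$, no fixed improvement over OLS can be guaranteed, even if $B$ has rank one.

**Remark 1.** The proofs identify the least favorable problems. For $\gamma\le1$ they have very strong signals. For $\gamma>1$ and $\kappa=0$, one factor of moderate strength is spread over the auxiliary tasks. Its strength lies strictly above the threshold for detection by principal components. The optimal rule then gives unequal weights to the eigenvectors inside the noise bulk.

The ORACLE risk often tends to zero. For example, it is $1/(K+1)$ when all tasks have the same coefficient and $\Sigma_\varepsilon=I$. The next theorem covers small $h$.

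**Theorem 3.** *Assume (A1) and (A2) with $\kappa=0$, and let $h=h_p\to0$. Then the minimax risk, in which $\Sigma_\varepsilon$ is known, satisfies*

$$
p\,\mathcal R(d,h)=d+\{\max(1,\sqrt\gamma)+o(1)\}\,ph+O(1).
$$

On this scale the ORACLE has risk $ph$. Not knowing the null space of $B$ therefore costs an additive $d$ and, once $K>p$, a factor $\sqrt{K/p}$.

## 3. EXAMPLES

### 3.1 Example 1: Varying $K$ with Fixed ORACLE Risk

Table 1 evaluates (1.1). Suppose the ORACLE removes three quarters of the OLS risk. With $K=4p$, exactly two thirds can be removed in the worst case. With $K=100p$, only about one third can be removed.

*Table 1. The limiting minimax risk $\mathcal M(h,\gamma)$ when $d/p\to0$.*

| | $\gamma\le1$ | $\gamma=4$ | $\gamma=25$ | $\gamma=100$ |
|---|---|---|---|---|
| $h=0.10$ | 0.100 | 0.152 | 0.278 | 0.412 |
| $h=0.25$ | 0.250 | 0.333 | 0.512 | 0.657 |
| $h=0.50$ | 0.500 | 0.586 | 0.746 | 0.845 |

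### 3.2 Example 2: The FEASIBLE Estimator

The FEASIBLE estimator is $\widehat B\widehat w$, where

$$
\widehat w=e_1-\widehat\Theta(\widehat\Theta^\top\widehat\Sigma_\varepsilon\widehat\Theta)^{-1}\widehat\Theta^\top\widehat\Sigma_\varepsilon e_1
$$

and $\widehat\Theta$ holds the trailing $K+1-d$ eigenvectors of $\widehat B^\top\widehat B$. It misses the minimax risk for every $\gamma\in(0,1]$, even when given the true rank.

**Proposition 1.** *Assume (A1)–(A3) with $\widehat\Sigma_{xx}=I$, $\Sigma_\varepsilon=I$, $d=1$ and $0<\gamma\le1$. Let $B=\sqrt{2p/N}\,uv^\top$, where $u$ and $v$ are unit vectors and $e_1^\top v=\sqrt h$ for a fixed $h\in(0,1)$. Then $B\in\mathbb B(1,h)$ and $\liminf R(\widehat B\widehat w,B)\ge(1+\gamma/4)h$.*

## 4. CONCLUDING REMARKS

We have found the limiting minimax risk of auxiliary learning when $d/p\to0$, and at every rank when $K\le p$. Two questions remain open. First, when $\gamma>1$ and $\kappa>0$, Theorem 1 shows that the risk strictly exceeds $\kappa+(1-\kappa)h$, but we have not proved a matching upper bound. Second, our lower bounds apply to any noise class that contains the Gaussian laws, whereas our upper bounds are proved only for Gaussian noise.

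## APPENDIX A. PRELIMINARY CALCULATIONS

### A.1 Canonical Form

Let $T$ be upper triangular with positive diagonal and $T^\top\Sigma_\varepsilon T=I$, so that $Te_1=e_1/\sigma_0$. Put $(\theta,\Gamma)=\sqrt N\widehat\Sigma_{xx}^{1/2}BT$, with first column $\theta$. When $\Sigma_\varepsilon$ is known, $\widehat B$ is sufficient, and the same bijection maps it to

$$
z=\theta+e,\qquad Z=\Gamma+E.\tag{A.1}
$$

Here $(e,E)$ has independent standard normal entries. The risk becomes $\mathbb E\|\widetilde\theta-\theta\|^2/p$.

Substituting $w=\sigma_0Tv$ gives $\mathcal P(w^*)/\sigma_0^2=\min\{\|v\|^2:(\theta,\Gamma)v=\theta\}$. The minimizer is the projection of $e_1$ onto the row space of $(\theta,\Gamma)$. Hence its first coordinate equals its squared norm, say $h'$. If $h'<1$, dividing its other coordinates by $1-h'$ gives a vector $c$ with $\theta=\Gamma c$ and $\|c\|^2=h'/(1-h')$. Conversely, if $\theta=\Gamma c$, then $v=(\|c\|^2,c^\top)^\top/(1+\|c\|^2)$ is feasible and has squared norm $\|c\|^2/(1+\|c\|^2)$. Therefore $B\in\mathbb B(d,h)$ if and only if

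$$
\operatorname{rank}(\Gamma)\le d\quad\text{and}\quad\theta=\Gamma c\ \text{ for some }\ \|c\|^2\le r:=\frac h{1-h}.\tag{A.2}
$$

### A.2 The Function $\mathcal M$

With $s=1/g$, formula (1.1) reads

$$
2r/\mathcal M=2s+r+\sqrt{r^2+4rs(1-s)}.\tag{A.3}
$$

For $s=1$ this gives $\mathcal M=h$. For $s<1$ the right side is less than $2r+2s(2-s)<2r+2$, so $\mathcal M>h$. Also $\mathcal M/r\to g$ as $r\to0$, and $\mathcal M\to1$ as $\gamma\to\infty$.

## APPENDIX B. PROOFS OF THE MAIN RESULTS

The measures $\rho,\mu_\ell$ and the quantities $\lambda_+,\lambda_\ell,k_\ell$ are defined in Appendix C, which does not depend on this appendix.

### B.1 Proof of Theorem 1

Fix $\epsilon\in(0,1)$ and put $r'=(1-\epsilon)^2r$, $p'=p-d+1$ and $K'=K-d+1$. Consider

$$
\theta=\begin{pmatrix}\theta_1\\ \theta_2\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}\Lambda I_{d-1}&0\\0&\Gamma_2\end{pmatrix}.
$$

Give $(\theta_2,\Gamma_2)$ a prior under which the $p'\times K'$ matrix $\Gamma_2$ has rank at most one and $\theta_2=\Gamma_2c_2$ with $\|c_2\|^2\le(1-\epsilon)r$. Independently, let $\theta_1$ be uniform on $[-b,b]^{d-1}$. For a large enough constant $\Lambda$, (A.2) holds with $c^\top=(\theta_1^\top/\Lambda,c_2^\top)$.

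The two blocks are independent problems, and the Bayes risk of the first tends to $d-1$ as $b\to\infty$. Writing $\mathcal B_2$ for the Bayes risk of $\theta_2$, we obtain

$$
p\,\mathcal R(d,h)\ge d-1+\mathcal B_2.\tag{B.1}
$$

*Case $\gamma\le1$.* Take $\Gamma_2=ue_1^\top$ and $\theta_2=\sqrt{r'}u$, with $u$ uniform on a cube. Each coordinate of $u$ is observed with precision $1+r'$. As the cube grows, $\mathcal B_2\to p'r'/(1+r')$.

*Case $\gamma>1$.* Now $K'/p'\to\gamma'=(\gamma-\kappa)/(1-\kappa)>1$. Let $\ell$ be the value $\ell_*$ of Lemma 3 for $(r',\gamma')$. Draw $u$ and $f$ as in Lemma 5, in dimensions $p'$ and $K'$. Set $\Gamma_2=\sqrt\ell\,uf^\top$ and $\theta_2=\sqrt{r'\ell}\,u$.

Condition the prior on $\|f\|^2\ge1-\epsilon$, so that $c_2=\sqrt{r'}f/\|f\|^2$ is admissible. This event has probability $1-o(1)$, and a posterior mean of $u$ has loss at most $4p'$. Hence conditioning lowers the Bayes risk of $u$ by at most $o(p)$. Lemmas 5 and 3 give

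$$
\liminf\frac{\mathcal B_2}{p'}\ge\int\frac{r'k_\ell}{1+r'k_\ell}\,d\rho=\mathcal M\Big(\frac{r'}{1+r'},\gamma'\Big).
$$

In both cases, insert the bound in (B.1) and let $\epsilon\to0$. ∎

### B.2 Proof of Theorem 2

By Theorem 1, only the upper bounds remain. Appending noise columns adds zero columns to $\Gamma$ and preserves (A.2). We may therefore assume $K\ge p$ and $\gamma\ge1$.

**Step 1: a fixed rule.** In model (A.1), put $S=ZZ^\top/p$. For $\varphi\in\Phi$, independence of $e$ and $S$ gives

$$
\mathbb E\|z-\varphi(S)z-\theta\|^2=\mathbb E\operatorname{tr}\{I-\varphi(S)\}^2+c^\top\mathbb E\{\Gamma^\top\varphi^2(S)\Gamma\}c.\tag{B.2}
$$

Take any sequence of parameters with $\operatorname{rank}(\Gamma)\le d$ and $\|c\|^2\le r+o(1)$. Pass to a subsequence along which the spectral distribution of $\Gamma\Gamma^\top/p$ has a vague limit $\nu$. Then $\nu_0:=\nu(\{0\})\ge1-\kappa$. By Lemma 1, the upper limit of (B.2) divided by $p$ is at most

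$$
\mathcal U(\varphi)=1-\int(2\varphi-\varphi^2)\,d\rho+r\sup_{\ell\in[0,\infty]}\int\varphi^2d\mu_\ell .
$$

**Step 2: a good rule exists.** We show that $\inf_\Phi\mathcal U\le\mathcal L$.

Suppose $\gamma=1$. By Lemma 4, for each $\epsilon>0$ there are $x$ and $\chi\in\Phi$ with $\chi\le1_{[0,x)}$, $\rho[0,x]<\nu_0$ and $\int\chi\,d\rho\ge\nu_0-\epsilon$. For $\varphi=(1-h)\chi$, the same lemma gives

$$
\mathcal U(\varphi)\le1-(1-h^2)(\nu_0-\epsilon)+h(1-h)\nu_0\le\kappa+(1-\kappa)h+\epsilon .
$$

Suppose $\gamma>1$ and $\kappa=0$, so that $\nu=\delta_0$. Let $\varphi\in\Phi$ equal the function $\varphi_*$ of Lemma 3 on $[0,\lambda_+]$ and vanish beyond $\lambda_++\epsilon$. By Lemma 2, any atom of $\mu_\ell$ in $[\lambda_+,\lambda_++\epsilon]$ has mass $o_\epsilon(1)$, uniformly in $\ell$. Since $rk_{\ell_*}\varphi_*=1-\varphi_*$, Lemma 3 gives

$$
\mathcal U(\varphi)\le\int\{(1-\varphi_*)^2+rk_{\ell_*}\varphi_*^2\}\,d\rho+o_\epsilon(1)=\int(1-\varphi_*)\,d\rho+o_\epsilon(1)=\mathcal M(h,\gamma)+o_\epsilon(1).
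$$

By (C.2), the measures $\mu_\ell$ are uniformly bounded on compact sets. Hence $\inf_j\mathcal U(\varphi_j)=\inf_\Phi\mathcal U\le\mathcal L$.

**Step 3: estimating the covariance.** The matrix $NT^\top\widehat\Sigma_\varepsilon T$ is standard Wishart with $N-p$ degrees of freedom and is independent of $\widehat B$. Under (A3), the usual bounds on Gaussian singular values show that the event $\|T^\top\widehat\Sigma_\varepsilon T-I\|\le C\sqrt{p/N}$ has probability tending to one. Condition on a value of $\widehat\Sigma_\varepsilon$ in this event.

Define $(\theta,\Gamma)$ using $\widehat T$ in place of $T$. Appendix A.1, applied to $\widehat\Sigma_\varepsilon$, gives (A.2) with $\|c\|^2\le r+o(1)$. We may write

$$
(\widetilde z,\widetilde Z)=(\theta,\Gamma)+(\widetilde e,\widetilde E),\qquad(\widetilde e,\widetilde E)=(e,E)(I+\Delta),\qquad\|\Delta\|=O(\sqrt{p/N}),
$$

with $(e,E)$ standard normal. Define $z,Z,S$ from $(e,E)$ by (A.1), and put $W=1+\|(e,E)\|/\sqrt p$. Every moment of $W$ is bounded.

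For smooth compactly supported $\psi$ and symmetric $H,H'$, Fourier inversion and $\|e^{itH}-e^{itH'}\|\le|t|\,\|H-H'\|$ give $\|\psi(H)-\psi(H')\|\le C_\psi\|H-H'\|$. Apply this to the functions $\varphi_j(x^2)$ and $x\varphi_j(x^2)$ and the symmetric dilation of $Z/\sqrt p$. It follows that $\varphi_j(S)$ and $\varphi_j(S)Z/\sqrt p$ are bounded Lipschitz functions of $Z/\sqrt p$ in operator norm. Since $z=Zc+(e-Ec)$ and $\widetilde z=\widetilde Zc+(\widetilde e-\widetilde Ec)$, for $j\le J$ we get

$$
\|\varphi_j(S)z\|\lesssim C_JW\sqrt p,\qquad
\|\varphi_j(\widetilde S)-\varphi_j(S)\|+\frac{\|\varphi_j(\widetilde S)\widetilde z-\varphi_j(S)z\|}{\sqrt p}\lesssim C_JW^2\|\Delta\|.\tag{B.3}
$$

Here $C_J\ge1$ depends only on $\varphi_0,\dots,\varphi_J$, and the bounds are uniform in $\Gamma$.

**Step 4: selecting the rule.** Let

$$
\widetilde L_j=\|\widetilde e-\varphi_j(\widetilde S)\widetilde z\|^2,\qquad
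\widetilde\eta_j=\widetilde e^\top\varphi_j(\widetilde S)\widetilde z-\operatorname{tr}\varphi_j(\widetilde S),
$$

and define $L_j,\eta_j$ likewise without tildes. The loss $\widetilde L_j$ equals the criterion (2.1) plus $\|\widetilde e\|^2-2\widetilde\eta_j$. Therefore $\widetilde L_{\hat\jmath}\le\widetilde L_j+4\sum_{i\le J}|\widetilde\eta_i|$ for every $j\le J$.

Conditioning on $Z$ gives $\mathbb E|\eta_i|\le\mathbb E\|\varphi_i(S)\theta\|+\sqrt{2p}\lesssim C_J\sqrt p$. Together with (B.3), this yields

$$
p^{-1}\mathbb E\widetilde L_{\hat\jmath}\le\min_{j\le J}p^{-1}\mathbb EL_j+O\big\{JC_J^2\big(p^{-1/2}+\sqrt{p/N}\big)\big\}.
$$

We let $J\to\infty$ so slowly that the last term vanishes. Apply Steps 1 and 2 to a sequence of nearly worst parameters and values of $\widehat\Sigma_\varepsilon$. Since $\widehat\sigma_0/\sigma_0\to1$ on the good event, the conditional risk is uniformly at most $\mathcal L+o(1)$.

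Off the good event, comparison with $\varphi_0=0$ in (2.1) gives $\|\varphi_{\hat\jmath}(\widetilde S)\widetilde z\|^2\le2p$. The conditional risk is then at most $2+4\widehat\sigma_0^2/\sigma_0^2$, so this event contributes $o(1)$.

Finally, if $\Sigma_\varepsilon$ is known, we use it in place of $\widehat\Sigma_\varepsilon$. Then $\Delta=0$ and (A3) is not needed, which proves the statement about $\mathcal R(d,h)$. ∎

### B.3 Proof of Corollary 1

By Appendix A.2, $\mathcal L\ge h$, with equality exactly when $\kappa=0$ and $\gamma\le1$. The first claim follows from Theorems 1 and 2.

In canonical form, $\mathcal R(d,h)$ is nondecreasing in $d$. It is also nondecreasing in $K$, because zero columns of $\Gamma$ contribute only independent noise. If $K/p\to\infty$, Theorem 1 therefore gives $\liminf\mathcal R(d,h)\ge\mathcal M(h,\gamma)$ for every $\gamma$. Let $\gamma\to\infty$, and recall that OLS has risk 1. ∎

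### B.4 Proof of Theorem 3

For the upper bound, append columns as before. Take $\varphi\in\Phi$ equal to 1 on $[0,\lambda_++\epsilon]$ and to 0 beyond $\lambda_++2\epsilon$. The $(d+1)$-th singular value of $Z$ is at most $\|E\|$. So the first term of (B.2) is at most

$$
d+p\,\mathbb P(\|E\|^2/p>\lambda_++\epsilon)=d+o(1).
$$

By Lemmas 1 and 2, the second term is at most $pr\{g+o_\epsilon(1)+o(1)\}$, uniformly over (A.2). Also $r/h\to1$.

For the lower bound, use (B.1). The case $\gamma\le1$ is immediate. For $\gamma>1$, fix $h_0\in(0,1)$ and $r_0=h_0/(1-h_0)$. Use the prior of Appendix B.1 with $\ell$ equal to the value $\ell_*$ for $(r_0,\gamma)$. Eventually $r'\le r_0$. The observation $\sqrt{r'\ell}\,u+e$ can then be generated from $\sqrt{r_0\ell}\,u+e$ by rescaling and adding noise, so its Bayes risk for $u$ is no smaller. Lemmas 5 and 3 give

$$
\mathcal B_2\ge pr'\{\mathcal M(h_0,\gamma)/r_0-o(1)\}.
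$$

Let $h_0\to0$ and $\epsilon\to0$, and use Appendix A.2. ∎

### B.5 Proof of Proposition 1

The projection of $e_1$ onto the row space of $B$ has squared norm $h$, so $B\in\mathbb B(1,h)$. Let $(\widehat s,\widehat u,\widehat v)$ be the leading singular triple of $\sqrt N\widehat B$, with $\widehat v^\top v\ge0$. By (C.4) with $\ell=2$,

$$
\frac{\widehat s^2}p\to\frac{3(2+\gamma)}2,\qquad(\widehat u^\top u)^2\to\frac{4-\gamma}6,\qquad(\widehat v^\top v)^2\to\frac{4-\gamma}{2(2+\gamma)}.
$$

The component of $\widehat v$ orthogonal to $v$ has a uniformly distributed direction. Hence $e_1^\top\widehat v=\sqrt h\,\widehat v^\top v+o_p(1)$. Since $\|\widehat\Sigma_\varepsilon-I\|=o_p(1)$, we also have $\widehat w=\widehat v\widehat v^\top e_1+o_p(1)$. The normalized loss is therefore

$$
p^{-1}\big\|\widehat s\,(e_1^\top\widehat v)\,\widehat u-\sqrt{2ph}\,u\big\|^2+o_p(1)\ge h\Big\{\frac{3(4-\gamma)}4-(4-\gamma)+2\Big\}+o_p(1).
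$$

The expression in braces equals $1+\gamma/4$. Fatou's lemma completes the proof. ∎

## APPENDIX C. LEMMAS

Throughout, $K\ge p$, $K/p\to\gamma\ge1$, $g=\sqrt\gamma$ and $S=(\Gamma+E)(\Gamma+E)^\top/p$. Let $\nu$ be a measure on $[0,\infty)$ of mass at most one. For $t>1$, put

$$
D(\ell,m)=t(1+m)+\gamma-1+\frac\ell{1+m}.
$$

For $m\ge0$ we have $|\partial_mD^{-1}|\le D^{-1}\le1/t$. By contraction, there is a unique $m=m(t)\ge0$ with

$$
m=\int D(\ell,m)^{-1}d\nu(\ell),\tag{C.1}
$$

and $m$ is continuous under vague convergence of $\nu$. Define measures $\rho$ and $\mu_\ell$ on $[0,\infty)$ by

$$
\int\frac{d\rho(\lambda)}{t+\lambda}=m,\qquad\int\frac{d\mu_\ell(\lambda)}{t+\lambda}=\frac{\ell}{D(\ell,m)}\quad(0\le\ell<\infty),\qquad\mu_\infty=\rho.\tag{C.2}
$$

Their existence follows from the next proof. Equation (C.1) is that of Dozier and Silverstein (2007). Overlap measures like $\mu_\ell$ appear in Allez and Bouchaud (2014). We include the standard argument because we need unbounded singular values.

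**Lemma 1.** *Let $(\ell_j,u_j)$ be the eigenpairs of $\Gamma\Gamma^\top/p$. Suppose the empirical distribution of the $\ell_j$ converges vaguely to $\nu$. Let $\psi$ be continuous with compact support, and let $j=j(p)$ satisfy $\ell_j\to\ell\in[0,\infty]$. Then, in $L^1$,*

$$
p^{-1}\operatorname{tr}\psi(S)\to\int\psi\,d\rho,\qquad\ell_j\,u_j^\top\psi(S)u_j\to\int\psi\,d\mu_\ell .
$$

*If $\psi\ge0$, then also $\limsup p^{-1}\|\mathbb E\,\Gamma^\top\psi(S)\Gamma\|\le\sup_{\ell\in[0,\infty]}\int\psi\,d\mu_\ell$.*

*Proof.* Rotate so that $A=(\Gamma+E)/\sqrt p$ has a diagonal mean with entries $\sqrt{\ell_j}$. Put $Q=(t+S)^{-1}$ and $m_p=p^{-1}\operatorname{tr}Q$. Let $a^\top$ be row $j$ of $A$, and let $A_1$ hold the other rows. Let $y$ be column $j$ of $A_1$, which has mean zero, and let $A_2$ hold the other columns. Schur's formula gives

$$
Q_{jj}^{-1}=t+a^\top Ua,\qquad U=t(t+A_1^\top A_1)^{-1},\qquad U_{jj}^{-1}=1+y^\top(t+A_2A_2^\top)^{-1}y .
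$$

By interlacing, $\operatorname{tr}(t+A_2A_2^\top)^{-1}=pm_p+O(1)$ and $\operatorname{tr}U=K-p+tpm_p+O(1)$. The vector $a$ is independent of $A_1$, and $y$ is independent of $A_2$. The variance formula for Gaussian quadratic forms therefore gives, uniformly in $j$,

$$
\mathbb E\,|Q_{jj}^{-1}-D(\ell_j,m_p)|=o(1)(1+\ell_j).
$$

Since $D(\ell_j,m_p)\ge(1+\ell_j)/2$, we get $Q_{jj}D(\ell_j,m_p)\to1$ in probability, uniformly in $j$. Both $Q_{jj}$ and $D^{-1}$ are at most 1. Averaging over $j$ and using the contraction property gives $m_p\to m$. Consequently $\ell_jQ_{jj}\to\ell/D(\ell,m)$, which is read as $1+m$ when $\ell=\infty$.

The functions $(2+\lambda)/(t+\lambda)$, $t>1$, span a dense subspace of $C[0,\infty]$. Thus the spectral measures, divided by $2+\lambda$, converge weakly on $[0,\infty]$ in probability. When $\ell=\infty$, the additional constant 1 corresponds to mass at infinity, which $\psi$ does not see. Uniform integrability follows from

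$$
\|1_{[0,x]}(S)\Gamma\|\le\sqrt{px}+\|E\|.
$$

Finally, changing the signs of both row $j$ and column $j$ preserves the law of $A$. Hence $\mathbb E\psi(S)$ is diagonal, and $p^{-1}\|\mathbb E\,\Gamma^\top\psi(S)\Gamma\|=\max_j\ell_j\mathbb E\psi(S)_{jj}$. Apply the preceding convergence along subsequences of maximizing indices. ∎

For $\nu=\delta_0$, $\rho$ is the Marchenko–Pastur law with upper edge $\lambda_+=(1+g)^2$. For $0<\ell<\infty$, put

$$
\lambda_\ell=(1+\ell)(1+\gamma/\ell),\qquad k_\ell(\lambda)=\frac{\ell+\gamma}{\lambda_\ell-\lambda},
$$

and let $k_\infty=1$. The Stieltjes transform of this law satisfies

$$
\int\frac{d\rho(\lambda)}{\lambda_\ell-\lambda}=\frac1{1+\ell}\qquad(\ell\ge g).\tag{C.3}
$$

We also use the following result of Benaych-Georges and Nadakuditi (2012), which holds for every $\gamma>0$. Let $u,v$ be unit vectors and $\ell>\sqrt\gamma$. Then the leading singular triple of $\sqrt{\ell p}\,uv^\top+E$ satisfies, in probability,

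$$
\frac{\widehat s^2}p\to\lambda_\ell,\qquad(\widehat u^\top u)^2\to\frac{\ell^2-\gamma}{\ell(\ell+1)},\qquad(\widehat v^\top v)^2\to\frac{\ell^2-\gamma}{\ell(\ell+\gamma)}.\tag{C.4}
$$

**Lemma 2.** *If $\nu=\delta_0$ and $0<\ell<\infty$, then*

$$
\mu_\ell=k_\ell\,\rho+\frac{(\ell^2-\gamma)_+}{1+\ell}\,\delta_{\lambda_\ell},\qquad\int k_\ell\,d\rho=\min\Big(\ell,\frac{\ell+\gamma}{1+\ell}\Big)\le g .
$$

*Proof.* Equation (C.1) becomes $t=1/m-\gamma/(1+m)$. Hence

$$
\frac\ell{D(\ell,m)}=\frac{\ell m(1+m)}{1+(1+\ell)m},\qquad\lambda_\ell+t=\{1+(1+\ell)m\}\Big\{\frac1m+\frac\gamma{\ell(1+m)}\Big\}.
$$

Letting $t\to\infty$ in (C.2) shows that $\mu_\ell$ has mass $\ell$. Therefore

$$
\int\frac{\lambda_\ell-\lambda}{t+\lambda}\,d\mu_\ell=\frac{(\lambda_\ell+t)\ell}{D(\ell,m)}-\ell=(\ell+\gamma)m,
$$

which means $(\lambda_\ell-\lambda)\,d\mu_\ell=(\ell+\gamma)\,d\rho$. The masses follow from (C.3) and $\lambda_\ell=\lambda_{\gamma/\ell}$. ∎

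**Lemma 3.** *Let $\nu=\delta_0$, $\gamma>1$ and $r=h/(1-h)>0$. There is an $\ell_*>g$ such that $\varphi_*=1/(1+rk_{\ell_*})$ satisfies*

$$
\int(1-\varphi_*)\,d\rho=\mathcal M(h,\gamma),\qquad\int\varphi_*^2k_\ell\,d\rho\le\int\varphi_*^2k_{\ell_*}\,d\rho\quad\text{for all }\ell\in(0,\infty].
$$

*Proof.* Put $s=1/g$. Define $v\in(0,1)$, $y_*\in(v,1)$ and $\ell_*$ by

$$
r=\frac{s(1-s)(1-v)^2}{v},\qquad y_*=1-s(1-v),\qquad\ell_*=\frac g{y_*}.
$$

We repeatedly use

$$
y_*-v=(1-s)(1-v),\qquad1-y_*v=(1-v)(1+sv),\qquad s+y_*=1+sv .
$$

Note that $\lambda_{g/y}=1+\gamma+g(y+1/y)$. With $x=\lambda_{g/v}$,

$$
\tau:=x-\lambda_{\ell_*}=\frac{g(y_*-v)(1-y_*v)}{y_*v}=r(\ell_*+\gamma).
$$

Thus $1-\varphi_*=\tau/(x-\lambda)$. By (C.3),

$$
M:=\int(1-\varphi_*)\,d\rho=\frac{\tau v}{g+v}=\frac{(1-s)(1-v)^2}{y_*}=\frac{rgv}{y_*}.
$$

So $2r/M=2s^2+2s(1-s)/v$. Solving the quadratic equation for $1/v$ turns this into (A.3). Hence $M=\mathcal M(h,\gamma)$.

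For $\ell<g$ we have $k_\ell\le k_{\gamma/\ell}$. It therefore suffices to maximize $I(y)=\int\varphi_*^2k_{g/y}\,d\rho$ over $y\in[0,1]$. Partial fractions and (C.3) give

$$
F:=\int\frac{d\rho}{(\lambda_{g/y}-\lambda)(x-\lambda)}=\frac{yv}{(g+y)(g+v)(1-yv)}.
$$

Since $dx/dv=-g(1-v^2)/v^2$,

$$
-\frac{\partial F}{\partial x}=F\,\frac{v(1+syv^2)}{(1-v^2)(1-yv)(g+v)}.
$$

Expanding $\varphi_*^2=\{1-\tau/(x-\lambda)\}^2$ now gives

$$
I(y)=\frac{1+gy}{(1-yv)^2}\,V(y),\qquad V(y)=\frac{(1-M-yv)^2}{1+sy}+\frac{M^2v^2}{1-v^2}.
$$

Put $b=v(1-v)/y_*$. Then $1-M-y_*v=b(1+sy_*)$ and $Mv=b(y_*-v)$, so

$$
V(y_*)=\frac{b^2(1+sv)(1+y_*)}{1+v},\qquad V'(y_*)=-\frac{b^2(1+y_*)}{1-v}.
$$

The logarithmic derivative of $(1+gy)/(1-yv)^2$ at $y_*$ is $(1+v)/\{(1-v)(1+sv)\}$. It follows that

$$
I'(y_*)=0,\qquad I_*:=I(y_*)=\frac{gv^2(1+y_*)}{y_*^2(1+v)}.
$$

The function $(1+sy)(1-yv)^2\{I_*-I(y)\}$ is a polynomial of degree at most three with a double root at $y_*$. So it equals $(y-y_*)^2A(y)$ for an affine function $A$. Comparing leading coefficients shows that $A$ has slope $v^2(sI_*-g)$. Since $I(-s)=0$, we have $A(-s)=(1-s^2)I_*>0$. Therefore

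$$
A(1)=(1+s)\{(1-s+sv^2)I_*-gv^2\}.
$$

Jensen's inequality gives $1-s+sv^2\ge y_*^2$. Together with $y_*>v$, this shows $A(1)>0$. Hence $A>0$ on $[0,1]$, and $I\le I_*$ there. ∎

**Lemma 4.** *Let $\gamma=1$ and $\nu_0=\nu(\{0\})>0$. Then $\rho$ has no atoms and has mass at least $\nu_0$. Moreover, if $\rho[0,x]<\nu_0$, then $\mu_\ell[0,x)\le\nu_0$ for every $\ell\in[0,\infty]$.*

*Proof.* The inequality is trivial for $\ell=0$ and $\ell=\infty$, so let $0<\ell<\infty$.

**Step 1: analytic description.** Let $\nu^\circ$ be the symmetric measure whose image under squaring is $\nu$. We use the following facts from Biane (1997). For $\xi\in\mathbb C^+$, the equation

$$
w+\int\frac{d\nu^\circ(b)}{w-b}=\xi
$$

has a unique solution $w=\omega^\circ(\xi)\in\mathbb C^+$. The map $\omega^\circ$ is analytic and extends to a continuous injection on $\mathbb C^+\cup\mathbb R$. The function $\xi-\omega^\circ(\xi)$ is the Cauchy transform of an absolutely continuous measure with the same mass as $\nu$.

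By symmetry and injectivity, $\omega^\circ$ preserves the sign of the real part. If $\xi$ is real and $\operatorname{Im}w>0$, then $\int|w-b|^{-2}d\nu^\circ=1$. The derivative $1-\int(w-b)^{-2}d\nu^\circ$ then has positive real part, so the implicit function theorem applies at such points.

Put $\omega(\xi^2)=\omega^\circ(\xi)^2$, $q(\xi^2)=\omega^\circ(\xi)/\xi$ and $G(w)=\int(w-L)^{-1}d\nu(L)$. As functions of $\zeta=\xi^2$, these satisfy

$$
\omega=\zeta q^2,\qquad1/q=1+G(\omega).\tag{C.5}
$$

At $\zeta=-t$, the number $q-1$ solves (C.1). Hence

$$
q=1+\int\frac{d\rho(\lambda)}{\lambda-\zeta},\qquad\frac{\ell q}{\ell-\omega}=\int\frac{d\mu_\ell(\lambda)}{\lambda-\zeta}.
$$

In particular, $\rho$ is the image under squaring of Biane's measure. This proves the first assertion. At continuity points $x>0$, Stieltjes inversion gives

$$
\pi\rho[0,x]=\operatorname{Im}\int_{-1}^xq\,d\zeta,\qquad\pi\mu_\ell[0,x]=\operatorname{Im}\int_{-1}^x\frac{\ell q}{\ell-\omega}\,d\zeta,\tag{C.6}
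$$

along paths in the upper half-plane.

**Step 2: a deformation.** Suppose first that $\nu$ has finite support. Write $\nu=\nu_0\delta_0+\nu_+$, and consider the measures $\nu_0\delta_0+s\nu_+$ for $s\in[0,1]$. Fix $a\in(0,\nu_0)$, and choose $x_s$ so that the corresponding $\rho$ satisfies $\rho[0,x_s]=a$.

We claim that $\omega(x_s)$ is not real. By (C.5), $q\,d\zeta=(1+G+2wG')\,dw$ with $w=\omega(\zeta)$. The residue of this form at each atom is minus the mass of that atom. If $\omega(x_s)$ were real, it would be positive, and (C.6) would give $\rho[0,x_s]\ge\nu_0$, a contradiction. Thus $\rho$ has positive density at $x_s$. By Step 1, $x_s$ and both integrals in (C.6) are smooth in $s$.

Let a dot denote $\partial/\partial s$ at fixed $\zeta$, and put $G_+(w)=\int(w-L)^{-1}d\nu_+(L)$. Differentiating (C.5) gives

$$
\dot q\,d\zeta=-G_+(w)\,dw,\qquad\frac\partial{\partial s}\frac{\ell q}{\ell-\omega}=\frac{\ell(\ell+w)}{(\ell-w)^2}\,\dot q .
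$$

From now on write $\omega=\omega(x_s)$ and $R=|\omega-\ell|$. Since $\omega=x_sq^2$, the ratio of the densities of $\mu_\ell$ and $\rho$ at $x_s$ is $\ell(\ell+|\omega|)/R^2$. Differentiate both formulas in (C.6) and eliminate $dx_s/ds$. This gives

$$
\frac\pi\ell\,\frac d{ds}\mu_\ell[0,x_s]=-\int\operatorname{Im}\int^\omega\Big\{\frac{w+\ell}{(w-\ell)^2}-\frac{\ell+|\omega|}{R^2}\Big\}\frac{dw}{w-L}\;d\nu_+(L).\tag{C.7}
$$

The inner path lies in the upper half-plane. It may start anywhere on the negative axis, where the integrand is real.

**Step 3: the sign.** Split the inner integrand as

$$
\frac{w+\ell}{w-L}\Big\{\frac1{(w-\ell)^2}-\frac1{R^2}\Big\}+\frac1{R^2}\,\frac{w-|\omega|}{w-L}.
$$

We show that the integral of each term has nonnegative imaginary part.

For the first term, follow the real axis from the far left to $\ell-R$, passing above $L$ if necessary. Then follow the circle $|w-\ell|=R$ clockwise to $\omega$. On the real segment the factor in braces is nonpositive. A pole at $L$ therefore has nonpositive residue, and it contributes $-\pi i$ times that residue. On the arc,

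$$
\Big\{\frac1{(w-\ell)^2}-\frac1{R^2}\Big\}dw=-\frac2{R^2}\,d(\operatorname{Re}w)\le0,\qquad\operatorname{Im}\frac{w+\ell}{w-L}\le0 .
$$

Both contributions have nonnegative imaginary part.

For the second term, put $\vartheta=\pi-\arg(\omega-L)\in(0,\pi)$. Then

$$
\operatorname{Im}\int^\omega\frac{w-|\omega|}{w-L}\,dw=\operatorname{Im}\omega-(L-|\omega|)\vartheta .
$$

This is positive if $L\le|\omega|$. If $L>|\omega|$, it is nonnegative because

$$
\vartheta\le\tan\vartheta=\frac{\operatorname{Im}\omega}{L-\operatorname{Re}\omega}\le\frac{\operatorname{Im}\omega}{L-|\omega|}.
$$

By (C.7), $\mu_\ell[0,x_s]$ is nonincreasing in $s$.

**Step 4: conclusion.** At $s=0$, (C.1) and (C.2) show that $\rho$ and $\mu_\ell$ are obtained from the measures $\rho$ and $\mu_{\ell/\nu_0}$ of Lemma 2 by multiplying both locations and masses by $\nu_0$. Since $a<\nu_0$, the point $x_0$ lies below the upper edge of $\rho$. Lemma 2 with $g=1$ gives $\mu_\ell[0,x_0]\le\nu_0$ at $s=0$. By Step 3, $\mu_\ell[0,x_1]\le\nu_0$ at $s=1$. Choosing $a\in(\rho[0,x],\nu_0)$ proves the lemma for finitely supported $\nu$.

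In general, approximate $\nu$ vaguely by finitely supported measures with the same atom at zero. By (C.1) and (C.2), the corresponding $\rho^{(n)}$ and $\mu_\ell^{(n)}$ converge vaguely to $\rho$ and $\mu_\ell$. Eventually $\rho^{(n)}[0,x]<\nu_0$, and so $\mu_\ell[0,x)\le\liminf\mu_\ell^{(n)}[0,x)\le\nu_0$. ∎

The last lemma concerns a Bayes risk of the type computed by Miolane (2017) and Luneau et al. (2020), with one additional observed column. We prove it directly by comparing a spherical law with a Gaussian law. This device goes back to the spherical model of Berlin and Kac (1952).

**Lemma 5.** *Let $\gamma>1$, $\ell>g$ and $r>0$, and let $\rho$ correspond to $\nu=\delta_0$. Let $u$ be uniform on the sphere of radius $\sqrt p$ in $\mathbb R^p$, and let $f\sim\mathcal N(0,I_K/K)$ be independent of $u$. Observe $z=\sqrt{r\ell}\,u+e$ and $Z=\sqrt\ell\,uf^\top+E$. Then*

$$
\liminf\ \inf_{\widetilde u}\ \frac{r\ell}p\,\mathbb E\|\widetilde u-u\|^2\ge\int\frac{rk_\ell}{1+rk_\ell}\,d\rho .
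$$

*Proof.* Put $a=r\ell$. Given $u$, the columns of $Z$ are independent $\mathcal N(0,I+\ell uu^\top/K)$ vectors. So the posterior density on the sphere is proportional to

$$
\exp\Big\{\sqrt a\,z^\top u+\frac{\ell}{2(\ell+K/p)}\,u^\top Su\Big\}.
$$

Define

$$
\Omega^{-1}=aI+\frac{\ell}{\ell+K/p}(\lambda_\ell I-S),\qquad\bar u=\sqrt a\,\Omega z .
$$

By (C.4) and $\|f\|\to1$, the spectrum of $\Omega^{-1}$ lies in $[a/2,a+\lambda_\ell]$ with probability tending to one. Since $\|u\|$ is constant, the posterior density is then proportional to the $\mathcal N(\bar u,\Omega)$ density restricted to the sphere.

Let $b(\lambda)=\ell(\lambda_\ell-\lambda)/(\ell+\gamma)$. By Lemma 2, $\mu=\mu_\ell/\ell$ is a probability measure and $d\rho=b\,d\mu$. Apply Lemma 1 conditionally on $(u,f)$, and use the independence of $e$. In probability,

$$
\frac{\operatorname{tr}\Omega}p\to v:=\int\frac{d\rho}{a+b}=\int\frac b{a+b}\,d\mu,\qquad\frac{\|\bar u\|^2}p\to\int\frac{a^2+ab}{(a+b)^2}\,d\mu=1-v .
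$$

Condition on data for which these approximations and the spectral bound hold, and let $\xi\sim\mathcal N(\bar u,\Omega)$. For any fixed $\delta\in(0,1)$, the shell $\mathcal S=\{|\,\|\xi\|/\sqrt p-1|\le\delta\}$ eventually has probability at least $1/2$. Within the shell, the log density of $\xi$ differs from its value at the radial projection onto the sphere by at most $C\delta p$, where $C$ does not depend on $\delta$. In polar coordinates, every measurable subset $\mathcal A$ of the sphere therefore satisfies

$$
\mathbb P(u\in\mathcal A\mid z,Z)\le2e^{2C\delta p}\,\mathbb P\big(\xi\in\mathcal S,\ \sqrt p\,\xi/\|\xi\|\in\mathcal A\big).
$$

Fix a small $\epsilon>0$. Take $\mathcal A=\{u:\|u-\widetilde u\|\le(\sqrt v-2\epsilon)\sqrt p\}$ and $\delta\le\epsilon$. The event on the right implies $\|\xi-\widetilde u\|\le(\sqrt v-\epsilon)\sqrt p$. By Anderson's inequality, its probability is at most

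$$
\mathbb P\{\|\xi-\bar u\|\le(\sqrt v-\epsilon)\sqrt p\}.
$$

Gaussian concentration bounds this by $e^{-c\epsilon^2p}$ for some $c>0$. Choosing $\delta<c\epsilon^2/(2C)$ makes the posterior probability of $\mathcal A$ tend to zero, uniformly in $\widetilde u$.

Letting $\epsilon\to0$ gives $\liminf\inf_{\widetilde u}p^{-1}\mathbb E\|\widetilde u-u\|^2\ge v$. Since $b=\ell/k_\ell$, we have $av=\int rk_\ell/(1+rk_\ell)\,d\rho$. ∎
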